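# A sharp power law for the gain from investment in the Cramér–Lundberg dividend problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** An insurance company with a Cramér–Lundberg reserve pays dividends until ruin. It may invest, without borrowing or short-selling, in a Black–Scholes stock whose expected return is nonnegative and below the discount rate. We determine by how much this possibility can multiply the value of the company. Let $\rho<1$ be the ratio of expected claims to premium income. The supremum of the multiplier, over all insurance portfolios with this ratio and all volatilities, lies between two absolute constants times $(1-\rho)^{-\theta}$, where

$$\theta=\max_{0<q<1}\frac{\log(1-q^2/2)}{\log(1-q)}\approx 0.2397 .$$

If the asset is riskless the multiplier is at most $32$, so the unbounded gain is caused by volatility. For the survival probability, with a stock of zero expected return, we find the supremum exactly. The proofs rest on an explicit solution of the large-volatility limit, valid for every claim-size distribution, in terms of a concave version of the scale function. We also show that a barrier strategy is within $O(1/\sigma)$ of optimal at volatility $\sigma$, uniformly in the claim-size distribution.

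*AMS subject classifications.* Primary 91G05; secondary 93E20, 60K05.

*Key words and phrases.* Cramér–Lundberg process, dividends, optimal investment, fair gambles, barrier strategy, scale function, survival probability, sharp inequality.

## 1. Introduction

De Finetti (1957) proposed to value an insurance company by the expected discounted dividends that it can pay before ruin. Gerber (1969) showed that in the Cramér–Lundberg model the optimum is attained by a band strategy. Azcue and Muler (2010) allowed the company to invest a proportion $\gamma\in[0,1]$ of its surplus in a stock with expected return $r$ and volatility $\sigma$. They characterized the optimal value function $V_{r,\sigma}$, proved for claims with bounded density that the band structure persists, and gave an example in which $V_{r,\sigma}$ is not concave.

In this paper we ask how much the access to the stock is worth. The example of Azcue and Muler points to two different sources of value. One is the return of the stock. The other is its volatility, because a company whose value function is not concave profits even from a fair gamble. We prove that the first source alone is worth at most a constant factor. The second is worth an unbounded factor, and we find its exact order.

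The second source is absent from the best understood models. The value function is concave in the diffusion setting of Højgaard and Taksar (2004). Without investment it is also concave under the conditions on the claims given by Loeffen (2008), Kyprianou, Rivero and Song (2010) and Loeffen and Renaud (2010). For other claim distributions several bands can occur, and they are hard to locate even numerically; see Azcue and Muler (2005) and Albrecher and García Flores (2022). The case of a riskless asset was studied by Albrecher and Thonhauser (2008).

The closest earlier work is Belkina, Hipp, Luo and Taksar (2014), which continues the study of the survival probability in Hipp and Plum (2000) and Azcue and Muler (2009). They show that an insurer may take an unfavorable position only for the sake of its volatility, and they note that without a risk premium the optimal position is zero or extreme. The general principle that lotteries make a value function concave goes back to Friedman and Savage (1948) and Dubins and Savage (1965). It appears in Henderson and Hobson (2013) for asset sales and in Koch-Medina, Moreno-Bromberg, Ravanelli and Šikić (2021) for insurance firms. We are not aware of an earlier solution of the gambling problem for general claim sizes, or of a distribution-free bound for its gain.

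We now describe our results. Let $V_0$ be the value without investment, and assume that $0\le r<c$, where $c$ is the discount rate.

First, we solve the limit $\sigma\to\infty$. The classical scale function satisfies a Volterra equation $S'=M(S)$. We replace the right-hand side by its running minimum,

$$G'(x)=\min_{0\le y\le x}M(G)(y),\qquad G(0)=1 .$$

For every claim-size distribution, $V_{r,\sigma}$ is within $C/\sigma$ of $G/G'(\infty)$, and so is the value of an explicit barrier strategy. The constant $C$ does not depend on the claim-size distribution (Theorem 4.3).

Second, we consider the survival probability when $r=0$ and the ratio $\rho$ of expected claims to premium income is less than one. Over all claim-size distributions and volatilities, the supremum of the factor by which investment multiplies the survival probability is exactly

$$\Gamma(\rho)=\sup\Big\{\prod_{i=1}^n\Big(1-\frac{q_i^2}{2}\Big)^{-1}:\ n\ge1,\ 0\le q_i<1,\ \prod_{i=1}^n(1-q_i)=1-\rho\Big\}\tag{1.1}$$

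(Theorem 6.1). This is of order $(1-\rho)^{-\theta}$, where

$$\theta=\max_{0<q<1}\frac{\log(1-q^2/2)}{\log(1-q)}\in(0,1).\tag{1.2}$$

Numerically, $\theta\approx0.2397$, and the maximum is attained at a point $q_*\approx0.79$. Thus a company with no capital, which survives with probability $1-\rho$, can raise this probability by fair gambling to at most $(1-\rho)^{1-\theta}$, and the exponent is sharp.

Third, we prove the same power law for dividends (Theorem 7.4). For given $\rho<1$, the supremum of $V_{r,\sigma}/V_0$ over all insurance portfolios, initial surpluses and volatilities lies between $\frac12(1-\rho)^{-\theta}$ and $2^{10}(1-\rho)^{-\theta}$. In contrast, $V_{r,0}\le32V_0$ in all cases. The examples that give the lower bound have claims on widely separated scales and a large volatility.

Section 2 states the problem. In Section 3 we construct $G$, and in Section 4 we study barrier strategies and large volatility. Section 5 contains the inequality that produces the exponent. Sections 6 and 7 treat the survival probability and the dividends. Section 8 gives examples, and two technical lemmas are placed in the Appendix.

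## 2. The stochastic control problem

Premiums are received at rate $p>0$. Claims arrive according to a Poisson process $N_t$ with intensity $\beta>0$, and their sizes $U_i$ are i.i.d. with distribution $F$. We only assume that $F(0)=0$. Let $\mu\in(0,\infty]$ be the mean of $F$ and let $\rho=\beta\mu/p$. Bonds pay no interest. The stock has expected return $r\ge0$ and volatility $\sigma\ge0$, and it is driven by an independent Brownian motion $W_t$.

Under a strategy $\pi=(\gamma_t,L_t)$ the surplus is

$$X_t=x+pt+\int_0^t\gamma_sX_s\,(r\,ds+\sigma\,dW_s)-\sum_{i=1}^{N_t}U_i-L_t .$$

The strategy is *admissible* if $\gamma$ is predictable with values in $[0,1]$, $L$ is adapted, nondecreasing and left continuous with $L_0=0$, and dividends never make the surplus negative. We write $\tau=\inf\{t:X_t<0\}$ and $\tau_a=\inf\{t:X_t\ge a\}$.

We study two problems. In the *dividend problem* we assume $0\le r<c$ and put

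$$V^\pi(x)=E_x\int_{[0,\tau)}e^{-ct}\,dL_t,\qquad V_{r,\sigma}=\sup_\pi V^\pi,\qquad V_0=V_{0,0}.$$

Clearly $V_0\le V_{r,\sigma}$. In the *survival problem* we assume $c=r=0$, $L=0$ and $\rho<1$, and put

$$\delta_\sigma(x)=\sup_\gamma P_x(\tau=\infty).$$

In both problems we use the functions

$$h(x)=\frac{c+\beta(1-F(x))}{p},\qquad k(x)=1-\int_0^xh(s)\,ds,\qquad K(x)=\int_0^xk(s)\,ds .\tag{2.1}$$

The function $h$ is bounded, nonnegative, nonincreasing and right continuous. We call any such function a *kernel*. The function $k$ is convex and nonincreasing.

A locally Lipschitz function $f$ on $[0,\infty)$ is always extended by zero to negative arguments. Thus the measure $df$ has an atom $f(0)$ at zero. Derivatives are taken from the right. Define

$$M(f)(x)=\int_{[0,x]}h(x-s)\,df(s)=\frac1p\Big((c+\beta)f(x)-\beta\int_{[0,x]}f(x-\alpha)\,dF(\alpha)\Big).\tag{2.2}$$

The second equality is Fubini's theorem. If $f$ is nonnegative and nondecreasing, then

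$$M(f)\ge\frac cpf,\qquad M(f)(x')-M(f)(x)\le h(0)\big(f(x')-f(x)\big)\quad\text{for }x'\ge x.\tag{2.3}$$

The generator of the discounted surplus is

$$\mathcal L_\gamma(f)=\tfrac12\sigma^2\gamma^2x^2f''+(p+r\gamma x)f'-pM(f).$$

Let $f\in C^2[0,\infty)$ be nonnegative with $f'\ge m$, where $m\in\{0,1\}$. Let $\eta\le\tau$ be a bounded stopping time such that $X$ is bounded above on $[0,\eta]$. Itô's formula gives, as in the proof of Proposition 5.3 of Azcue and Muler (2010),

$$E_x\big(e^{-c\eta}f(X_\eta)\big)+mE_x\int_{[0,\eta)}e^{-ct}dL_t\le f(x)+E_x\int_0^\eta e^{-ct}\mathcal L_{\gamma_t}(f)(X_t)\,dt,\tag{2.4}$$

with equality if $L=0$. We need a version for functions that are not smooth.

**Lemma 2.1.** *Let $f\ge0$ be locally Lipschitz with $f'\ge m$ a.e., where $m\in\{0,1\}$. Assume that $f$ is concave or that $\sigma=0$. Assume also that there are constants $A,a\ge0$ such that, for a.e. $x$ and all $\gamma\in[0,1]$,*

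$$(p+r\gamma x)f'(x)-pM(f)(x)\le A\gamma x\,1_{\{x<a\}}.$$

*Then, for every admissible strategy and every stopping time $\eta\le\tau$,*

$$E_x\big(e^{-c\eta}f(X_\eta);\eta<\infty\big)+mE_x\int_{[0,\eta)}e^{-ct}dL_t\le f(x)+AE_x\int_0^\eta e^{-ct}\gamma_tX_t1_{\{X_t<a\}}dt .$$

*In particular, $V_{r,\sigma}\le f$ if $m=1$ and $A=0$.*

*Proof.* Let $\phi_n$ be a smooth probability density supported in $(0,1/n)$, and put $f_n(x)=\int f(x+s)\phi_n(s)\,ds$. Then $f_n\ge0$, $f_n'\ge m$ and $\sigma^2f_n''\le0$. By the hypothesis and (2.3),

$$(p+r\gamma x)f_n'(x)\le\int(p+r\gamma(x+s))f'(x+s)\phi_n(s)\,ds\le pM(f)(x)+A\gamma x1_{\{x<a\}}+O(1/n),$$

uniformly in $\gamma$ and for $x$ in compact sets. By the second expression in (2.2), $M(f_n)\to M(f)$ locally uniformly. Apply (2.4) to $f_n$ at the time $\eta\wedge t\wedge\tau_y$ with $y>x$, and let $n\to\infty$. Then let $t,y\to\infty$, using Fatou's lemma and monotone convergence. ∎

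The next lemma says that no strategy can hold much stock for long, at bounded surplus, when $\sigma$ is large.

**Lemma 2.2.** *For every admissible strategy, every $a>0$ and every stopping time $\eta\le\tau$,*

$$\sigma^2E_x\int_0^\eta e^{-ct}\gamma_t^2X_t^21_{\{X_t<a\}}dt\le a^2+2a(p+ra)\,E_x\int_0^\eta e^{-ct}dt .$$

*Proof.* Smooth the function $f(x)=a^2-((a-x)^+)^2$ as in the previous proof. Then $0\le f_n\le a^2$, $f_n'\ge0$ and $M(f_n)\ge0$, and

$$\mathcal L_\gamma(f_n)(x)\le-\sigma^2\gamma^2x^21_{\{x<a-1/n\}}+2a(p+ra).$$

The result follows from (2.4) with $m=0$, by localization and monotone convergence. ∎

## 3. The concave scale function

In this section we construct the function that describes optimal gambling. It depends on the data only through the kernel $h$. For a general kernel, $M$ is defined by the first expression in (2.2).

**Proposition 3.1.** *For every kernel $h$ there are unique locally Lipschitz functions $S$ and $G$ with $S(0)=G(0)=1$ and*

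$$S'(x)=M(S)(x),\qquad G'(x)=\min_{0\le y\le x}M(G)(y),\qquad x\ge0.$$

*The function $G$ is concave, $0\le G'\le S'$, and both $G'$ and $S'$ increase with $h$. If $G_\varepsilon$ corresponds to the kernel $h+\varepsilon$, then $G_\varepsilon\to G$ locally uniformly as $\varepsilon\downarrow0$.*

*Proof.* On locally bounded Borel functions consider the operator

$$\Phi(u)(x)=\inf_{0\le y\le x}\Big(h(y)+\int_0^yh(y-s)u(s)\,ds\Big).$$

It satisfies $|\Phi(u)-\Phi(w)|(x)\le h(0)\int_0^x|u-w|$. Hence it has a unique fixed point $u$, which is the locally uniform limit of the iterates started at zero. Put $G(x)=1+\int_0^xu$. The same argument without the infimum gives $S$.

The function $M(G)$ is the sum of $h$ and a continuous function. So it is right continuous and lower semicontinuous. Therefore the infimum is attained, and $u$ is right continuous and nonincreasing. The comparisons follow by induction on the iterates. Finally,

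$$|G_\varepsilon'-G'|(x)\le\varepsilon G_\varepsilon(x)+h(0)\int_0^x|G_\varepsilon'-G'|,$$

and $G_\varepsilon\le G_1$ for $\varepsilon\le1$. The last assertion follows from Gronwall's inequality. ∎

The function $S$ is a multiple of the classical scale function. We recall its standard properties in the model without investment [see Gerber (1969), Avram, Palmowski and Pistorius (2007) and Asmussen and Albrecher (2010)]. In the survival problem, $\delta_0=(1-\rho)S$ and $\delta_0(\infty)=1$. If no dividends are paid, then

$$E_x(e^{-c\tau_a};\tau_a<\tau)=S(x)/S(a),\qquad 0\le x\le a.\tag{3.1}$$

For $c>0$, the barrier strategy with level $a$ has value $S(x\wedge a)/S'(a)+(x-a)^+$. In this case $S'$ is lower semicontinuous and tends to infinity, so it attains its minimum at some $b_0$. Lemma 2.1 gives $V_0\le S/S'(b_0)$. Hence

$$V_0(0)=\frac1{S'(b_0)},\qquad \frac{V_0(x)}{V_0(0)}\ge S(x\wedge b_0)+S'(b_0)(x-b_0)^+ .\tag{3.2}$$

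**Definition 3.2.** We write $u=G'$ and $\omega=M(G)-u\ge0$. The *resting set* is $\mathcal R=\{x\ge0:\omega(x)=0\}$. The connected components of $[0,\infty)\setminus\mathcal R$ are the *gaps*. We also put

$$Z(x)=\int_{[0,x]}k(x-s)\,dG(s).$$

By Fubini's theorem, $\int_{[0,x]}k(x-s)\,df(s)=f(x)-\int_0^xM(f)$. Therefore

$$\int_{[0,x]}k(x-s)\,dS(s)=1,\qquad Z(x)=1-\int_0^x\omega(s)\,ds .\tag{3.3}$$

So $Z$ is nonincreasing, and it decreases only on the gaps. We will see that $1/Z$ measures the gain from gambling.

**Proposition 3.3.** (a) *The set $\mathcal R$ is closed and contains $0$. If $(y,z)$ is a gap, then $u(x)=u(y)$ and $\omega(x)\le h(0)^2(x-y)$ for $y\le x<z$.*

(b) *For $y\in\mathcal R$, let $\nu_y$ be the positive measure $dG(s)-u(y)\,ds$ on $[0,y]$. Then*

$$\int h(y-s)\,\nu_y(ds)=u(y)k(y).\tag{3.4}$$

(c) *In the dividend problem, $u\ge c/p$ and $\mathcal R$ has a largest point $b$. Moreover $u(b)=\min u$, $k(b)>0$ and $b<p/c$.*

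(d) *In the survival problem, $\mathcal R$ is unbounded and $Z(\infty)=(1-\rho)G(\infty)$.*

*Proof.* (a) A point $x$ belongs to $\mathcal R$ if and only if $M(G)(x)\le M(G)(y)$ for all $y\le x$. This property passes to increasing limits by lower semicontinuity, and to decreasing limits by right continuity. If $x\in(y,z)$, the minimum of $M(G)$ over $[0,x]$ is attained at a point of $\mathcal R$, so $u(x)=u(y)$. By (2.3) and $u\le h(0)$,

$$\omega(x)=M(G)(x)-M(G)(y)\le h(0)u(y)(x-y)\le h(0)^2(x-y).\tag{3.5}$$

(b) This is a rearrangement of $u(y)=M(G)(y)=u(y)(1-k(y))+\int h(y-s)\,\nu_y(ds)$.

(c) We have $M(G)\ge cG/p\ge c/p$. So $u\ge c/p$ and $M(G)(x)\to\infty$, and $\mathcal R$ is bounded. By (a), $u$ is constant on $[b,\infty)$. By (3.4), $u(b)k(b)\ge h(b)>0$. Finally, $k(b)\le1-cb/p$.

(d) Since $G\le S\le1/(1-\rho)$, an unbounded gap $(y,\infty)$ would have $u(y)=0$. Then $\omega=0$ on it by (3.5), a contradiction. The formula for $Z(\infty)$ follows by dominated convergence. ∎

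## 4. Barrier strategies and large volatility

The function $G$ is affine on each gap, so a fair gamble inside a gap does not change its expectation. On the other hand, $G$ loses value at rate $p\omega$ while the surplus stays there. This suggests holding only bonds on $\mathcal R$ and using the stock to leave the gaps quickly.

**Definition 4.1.** Fix $a\in\mathcal R$ and $d>0$. The strategy $\pi_{a,d}$ is the following.

1. An initial excess over $a$ is paid at once. Afterward the premium is paid as dividends while the surplus equals $a$, and nothing is paid below $a$.
2. If no gamble is in progress and the surplus lies in $[y+d,z)$ for a gap $(y,z)\subset[0,a]$, a *gamble* starts. It consists of taking $\gamma=1$ until the surplus reaches $y+d/2$ or $z$, or a claim arrives.
3. Outside gambles, $\gamma=0$.

After a gamble that does not end with a claim, the next one requires a claim or a time of at least $d/(2p)$. So gambles do not accumulate, and the strategy is admissible.

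**Lemma 4.2.** *Let $x\le a$, and let $\eta\le\tau$ be a stopping time with $E_x\int_0^\eta e^{-ct}dt<\infty$. Under $\pi_{a,d}$,*

$$E_x\big(e^{-c\eta}G(X_\eta);\eta<\infty\big)+u(a)E_x\int_0^\eta e^{-ct}dL_t\ge G(x)-ph(0)^2E_x\int_0^\eta e^{-ct}\Big(d+\frac{2\gamma_t^2X_t^2}{d}\Big)dt .$$

*Proof.* Between claims and outside gambles, the surplus either increases at speed $p$ or stays at $a$. In both cases $dG(X_t)+u(a)\,dL_t=pu(X_t)\,dt$. During a gamble the surplus moves in an interval on which $G$ is affine. After compensating the claims, we find that

$$e^{-ct}G(X_t)+u(a)\int_0^te^{-cs}dL_s-\int_0^te^{-cs}\big(r\gamma_sX_su(X_s)-p\omega(X_s)\big)ds,$$

stopped at $\tau$, is a martingale. By Proposition 3.3(a), $\omega(X_s)\le h(0)^2d$ outside gambles. During a gamble $X_s\ge d/2$, so $\omega(X_s)\le h(0)^2X_s\le2h(0)^2X_s^2/d$. Stop at $\eta\wedge t$ and let $t\to\infty$, using that $G$ is bounded on $[0,a]$. ∎

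In the dividend problem we define

$$V_\infty=G/u(b).$$

This function is concave, its derivative lies between $1$ and $(c+\beta)/c$, and it has slope one on $[b,\infty)$. It does not depend on $r$.

**Theorem 4.3.** *Let $0\le r<c$ and $\sigma>0$, and put*

$$C=\frac{5p(c+\beta)^2}{(c-r)c^{3/2}} .$$

*For every claim-size distribution there is a strategy $\pi=\pi_{b,d}$, with dividend barrier $b$, such that*

$$V_\infty(x)-\frac C\sigma\le V^\pi(x)\le V_{r,\sigma}(x)\le V_\infty(x)+\frac C\sigma\qquad\text{for all }x\ge0.$$

*If $r=0$, then $V_{0,\sigma}\le V_\infty$.*

*Proof.* Put $\bar x=p/(c-r)>b$. Since $p+r\bar x=c\bar x$, Lemma 2.2 gives, for every strategy,

$$E_x\int_0^\tau e^{-ct}\gamma_t^2X_t^21_{\{X_t<\bar x\}}dt\le3\bar x^2/\sigma^2.\tag{4.1}$$

For the first inequality it suffices to consider $x\le b$. Apply Lemma 4.2 with $a=b$ and $\eta=\tau$. Since $ph(0)^2/u(b)\le(c+\beta)^2/c$,

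$$V_\infty(x)-V^\pi(x)\le\frac{(c+\beta)^2}{c}\Big(\frac dc+\frac{6\bar x^2}{d\sigma^2}\Big).$$

With $d=\bar x\sqrt{6c}/\sigma$, this is at most $C/\sigma$.

For the last inequality, note that $V_\infty'\le M(V_\infty)$ everywhere. For $x\ge\bar x$ we have $V'_\infty(x)=1$ and $pM(V_\infty)(x)\ge cx\ge p+rx$. So Lemma 2.1 applies with $a=\bar x$ and $A=r(c+\beta)/c$. By (4.1) and the Cauchy–Schwarz inequality,

$$V_{r,\sigma}\le V_\infty+A\bar x\sqrt{3/c}\,/\sigma.$$

The last term is at most $C/\sigma$, and it vanishes if $r=0$. ∎

**Corollary 4.4.** *Let $r=0$ and $\sigma>0$, and allow borrowing and short-selling, that is, let $\gamma$ be any bounded predictable process. For every claim-size distribution the optimal value function is $V_\infty$, and it is a uniform limit of values of strategies with dividend barrier $b$.*

*Proof.* When $r=0$, $A=0$ and $f$ is concave, the proof of Lemma 2.1 only uses that $\gamma$ is bounded. This gives the upper bound. Allowing $\gamma\in[0,n]$ is the same as replacing $\sigma$ by $n\sigma$, so Theorem 4.3 gives the rest. ∎

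The restriction $r=0$ is natural here. If $r>0$ and $\mu<\infty$, the unconstrained value is infinite: leverage raises the return above $c$, and Remark 2.4 of Azcue and Muler (2010) applies.

**Proposition 4.5.** *In the survival problem,*

$$\delta_\infty(x):=\sup_\sigma\delta_\sigma(x)=\lim_{\sigma\to\infty}\delta_\sigma(x)=\frac{G(x)}{G(\infty)},\qquad \sup_{x\ge0}\frac{\delta_\infty(x)}{\delta_0(x)}=\frac{\delta_\infty(0)}{\delta_0(0)}=\frac1{Z(\infty)} .$$

*Proof.* Take $a\in\mathcal R$ with $a>x$, and put $\eta=\tau\wedge\tau_a$. For $f(x)=x$ we have $\mathcal L_\gamma(f)=pk\ge p(1-\rho)$. So the equality in (2.4) gives $E_x\eta\le a/(p(1-\rho))$ for every investment policy. In particular $\eta$ is finite, and Lemma 2.1 gives

$$P_x(\tau=\infty)\le P_x(\tau_a<\tau)\le G(x)/G(a).$$

Conversely, follow $\pi_{a,d}$ with $d=1/\sigma$ up to time $\eta$, and afterward pay nothing and hold only bonds. No dividends are paid. By Lemmas 4.2 and 2.2, $G(a)P_x(\tau_a<\tau)\ge G(x)-O(1/\sigma)$. Hence

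$$\liminf_{\sigma\to\infty}\delta_\sigma(x)\ge\delta_0(a)G(x)/G(a).$$

Letting $a\to\infty$ proves the first formula. Since $\delta_0=(1-\rho)S$, we get $\delta_\infty/\delta_0=G/(S\,Z(\infty))$. The second formula follows because $G\le S$, with equality at zero. ∎

## 5. The gain from one gap

We now bound the decrease of $Z$ over a gap. The bound involves only the relative decrease of $k$ over that gap, although $Z$ depends on the whole previous behavior of $G$. In both problems $k$ is positive on $\mathcal R$, by Proposition 3.3(c) or because $\rho<1$.

**Proposition 5.1.** *Let $(y,z)$ be a bounded gap, and put $q=1-k(z)/k(y)\in[0,1)$. Then*

$$Z(y)-Z(z)\le\frac{q^2}{2}\,k(y)G(y)\le\frac{q^2}{2}\,Z(y).$$

*Proof.* The second inequality holds because $k$ is nonincreasing.

Put $\lambda(x)=k(x)/k(y)$. On $[0,z]$ we have $dG(s)=u(y)\,ds+\nu_y(ds)$. Hence, for $y\le x<z$, (3.4) gives

$$\omega(x)=\int h(x-s)\,\nu_y(ds)-u(y)k(x)=\int\big(h(x-s)-h(y-s)\lambda(x)\big)\,\nu_y(ds).\tag{5.1}$$

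We now use the concavity of $G$. Let $\kappa$ be the positive measure $-du$ on $(0,y]$. Then $u(s)-u(y)=\kappa((s,y])$, so for bounded Borel $\varphi$,

$$\int\varphi\,d\nu_y=\varphi(0)+\int_{(0,y]}\Big(\int_0^t\varphi(s)\,ds\Big)\kappa(dt).\tag{5.2}$$

Since $k(x)=k(y)\lambda(x)$,

$$\int_0^t\big(h(x-s)-h(y-s)\lambda(x)\big)ds=k(x-t)-k(y-t)\lambda(x).$$

Thus (5.1) becomes

$$\omega(x)=h(x)-h(y)\lambda(x)+\int_{(0,y]}\big(k(x-t)-k(y-t)\lambda(x)\big)\kappa(dt).$$

Integrating over $(y,z)$ and applying Lemma A.1 of the Appendix to each term, we obtain

$$Z(y)-Z(z)\le\frac{q^2}2\Big(k(y)+\int_{(0,y]}t\,k(y-t)\,\kappa(dt)\Big).\tag{5.3}$$

For $t\le y$ we have $t\,k(y-t)\le t\,k(y)+y\int_0^th(y-s)\,ds$. By (5.2) and (3.4), the expression in parentheses in (5.3) is therefore at most

$$k(y)\,\nu_y([0,y])+y\int h(y-s)\,\nu_y(ds)=k(y)\big(\nu_y([0,y])+y\,u(y)\big)=k(y)G(y).\qquad∎$$

**Corollary 5.2.** *Let $a\in\mathcal R$, let $(y_j,z_j)$ be the gaps contained in $[0,a]$, and let $q_j$ be the corresponding numbers. Then*

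$$Z(a)=\prod_j\frac{Z(z_j)}{Z(y_j)},\qquad\frac{Z(z_j)}{Z(y_j)}\ge1-\frac{q_j^2}2\ge(1-q_j)^\theta,\qquad\prod_j(1-q_j)\ge k(a).$$

*Proof.* We have $Z\ge Z(a)\ge k(a)G(a)>0$ on $[0,a]$. So $\log Z(a)=-\int_0^a\omega/Z$, and the integrand vanishes outside the gaps. This proves the first formula. The second follows from Proposition 5.1 and (1.2). The third holds because the gaps are disjoint and $k$ is nonincreasing with $k(0)=1$. ∎

## 6. The largest gain in survival probability

We show that Corollary 5.2 loses nothing. Each factor $1-q^2/2$ can be approached by adding one rare claim size that is much larger than all the previous ones.

**Theorem 6.1.** *Consider the survival problem, and fix $p$, $\beta$ and $\mu$ with $\rho=\beta\mu/p<1$. For every $F$ with mean $\mu$, every $\sigma\ge0$ and every $x\ge0$,*

$$\delta_\sigma(x)\le\Gamma(\rho)\,\delta_0(x).$$

*The constant $\Gamma(\rho)$, defined in (1.1), is the best possible. This remains true if we restrict to $x=0$ and to bounded claims with a bounded density. Moreover,*

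$$\tfrac12(1-\rho)^{-\theta}\le\Gamma(\rho)\le(1-\rho)^{-\theta},\tag{6.1}$$

*with equality on the right if $1-\rho$ is a positive integer power of $1-q_*$.*

*Proof.* By Corollary 5.2, every finite family of gaps satisfies $\prod(1-q_j)\ge1-\rho$. Adding one more factor if necessary, we see that $\prod(1-q_j^2/2)^{-1}\le\Gamma(\rho)$. Hence $1/Z(a)\le\Gamma(\rho)$ for all $a\in\mathcal R$. The inequality follows from Propositions 3.3(d) and 4.5.

Let us prove that it is sharp. Take a kernel $h$ that vanishes on $[\ell,\infty)$, and let $s=1-\int_0^\infty h>0$. Take $q\in(0,1)$. For small $\varepsilon>0$ put

$$\ell^*=qs/\varepsilon,\qquad h^*=h+\varepsilon1_{[0,\ell^*)} .$$

We mark with a star the objects associated with $h^*$. Then $1-\int h^*=s(1-q)$. We claim that

$$\limsup_{\varepsilon\downarrow0}Z^*(\infty)\le(1-q^2/2)\,Z(\infty).\tag{6.2}$$

On $[0,\ell^*]$ the function $G^*$ coincides with $G_\varepsilon$. Fix $\eta\in(0,qs)$ and put $x_\varepsilon=\eta/\varepsilon$. For small $\varepsilon$ we have $x_\varepsilon<\ell^*-\ell$. Also,

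$$k^*(t)=s-\varepsilon t\quad\text{for }\ell\le t\le\ell^*,\qquad K^*(\ell^*)\le\ell+\frac{s^2}{\varepsilon}\Big(q-\frac{q^2}2\Big).$$

Splitting the integral that defines $Z^*(\ell^*)$ at $x_\varepsilon$, and using the concavity of $G_\varepsilon$, we get

$$Z^*(\infty)\le Z^*(\ell^*)\le\big(s(1-q)+\eta\big)G_\varepsilon(x_\varepsilon)+K^*(\ell^*)\,G_\varepsilon'(x_\varepsilon).$$

By Lemma A.2, the upper limit of the right-hand side is at most

$$\frac{sG(\infty)}{s-\eta}\Big(s(1-q)+\eta+s\Big(q-\frac{q^2}{2}\Big)\Big).$$

Letting $\eta\downarrow0$ and using $Z(\infty)=sG(\infty)$, we obtain (6.2).

Start with $h=0$, for which $Z=1$, and apply (6.2) $n$ times. Given $q_1,\dots,q_n\in(0,1)$ and $\xi>0$, we get a kernel $h$ with compact support such that

$$1-\int h=\prod(1-q_i),\qquad Z(\infty)\le\prod(1-q_i^2/2)+\xi .$$

So $1/Z(\infty)$ comes arbitrarily close to $\Gamma(\rho)$ among compactly supported kernels with integral $\rho$.

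These kernels can be taken smooth. Indeed, increase $q_n$ slightly, so that $\int h>\rho$. Replace $h$ by $\int h(\cdot+t)\phi_m(t)\,dt$ with $m$ large, and multiply by a constant smaller than one to make the integral equal to $\rho$. The new kernel is below $h$, so $G(\infty)$ does not increase. Hence $Z(\infty)=(1-\int h)G(\infty)$ grows by an arbitrarily small factor at most.

Replacing $h(x)$ by $\lambda h(\lambda x)$ replaces $G(x)$ by $G(\lambda x)$, and it changes neither $\int h$ nor $Z(\infty)$. So we can arrange that $h(0)=\beta/p$. Then $F=1-ph/\beta$ is a distribution with mean $\mu$, bounded support and bounded density. Sharpness now follows from Proposition 4.5.

The upper bound in (6.1) follows from $1-q^2/2\ge(1-q)^\theta$. For the lower bound, let $n\ge0$ satisfy $(1-q_*)^{n+1}<1-\rho\le(1-q_*)^n$. Taking $n$ of the $q_i$ equal to $q_*$, and one more for the remainder, we get

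$$\Gamma(\rho)\ge(1-q_*)^{-n\theta}\ge(1-q_*)^\theta(1-\rho)^{-\theta}=(1-q_*^2/2)(1-\rho)^{-\theta}.$$

The first of these inequalities also gives the case of equality. ∎

## 7. The largest gain in dividends

We return to the dividend problem. Since $c>0$, the function $k$ has a unique zero $T$. Define

$$J=K(T)=\int_0^\infty\Big(1-\frac{cx+\beta E(U_1\wedge x)}{p}\Big)^+dx,\qquad v=\frac{cJ}{p}\in\Big(0,\frac12\Big].$$

We first show that $J$ is the value of a company with no capital and no investment, up to a factor of two. Thus $v$ compares that value with the present value $p/c$ of all future premiums. The last estimate in the next proposition is modeled on the bound of Erickson (1973) for renewal functions.

**Proposition 7.1.** *For every claim-size distribution,*

$$J\le V_0(0)\le2J,\qquad V_\infty(0)\le\frac{2J}{Z(b)},\qquad S(T)\le\frac{2T}{J}.$$

*Proof.* By (3.3) at $x=T$, we have $1\ge S'(b_0)J$. So $V_0(0)\ge J$.

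Let $(f,a)$ be either $(S,b_0)$ or $(G,b)$, and put $m=f'(a)$. In both cases $m=M(f)(a)=\min f'$. The measure $\nu=df-m\,ds$ on $[0,a]$ is positive, and as in (3.4),

$$\int h(a-s)\,\nu(ds)=mk(a).$$

In particular $a<T$ and $\nu([0,a])\le mk(a)/h(a)$. Since $k(a-s)\le k(a)+a\,h(a-s)$,

$$\int_{[0,a]}k(a-s)\,df(s)\le m\Big(K(a)+\frac{k(a)^2}{h(a)}+ak(a)\Big).$$

Now $ak(a)\le K(a)$. Also $k(x)\ge k(a)-h(a)(x-a)$ for $x\ge a$, so $k(a)^2/h(a)\le2\int_a^Tk$. Hence the right-hand side is at most $2mJ$. The left-hand side equals $1$ in the first case and $Z(b)$ in the second. This proves the two upper bounds for the values.

For $0\le t\le T$ we have $J\le K(t)+Tk(t)$. Use the first identity in (3.3) once at $x=T$ and once integrated over $[0,T]$. We get

$$JS(T)\le\int_{[0,T]}\big(K(T-s)+Tk(T-s)\big)\,dS(s)=2T.\qquad∎$$

Corollary 5.2 gives $Z(b)\ge k(b)^\theta$. This is not enough, because $k(b)$ can be very small. We show that the gaps where $k<\sqrt v$ contribute only a bounded factor.

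**Proposition 7.2.** *For every claim-size distribution, $Z(b)\ge v^{\theta/2}/32$. Consequently $V_\infty(0)\le64Jv^{-\theta/2}$.*

*Proof.* We divide the gaps $(y,z)\subset[0,b]$ into three groups, and bound their contributions to the product in Corollary 5.2.

The gaps with $k(z)\ge\sqrt v$ satisfy $\prod(1-q_j)\ge\sqrt v$. So they contribute at least $v^{\theta/2}$.

At most one gap has $k(y)\ge\sqrt v>k(z)$, and it contributes at least $1/2$.

Consider a gap with $k(y)<\sqrt v$. Since $k'\le-c/p$, we have $\int_y^Tk\le pv/(2c)=J/2$. Thus $K(y)\ge J/2$ and

$$Z(y)\ge u(y)K(y)\ge u(y)J/2 .$$

By (3.4),

$$G(y)=yu(y)+\nu_y([0,y])\le u(y)\big(y+k(y)/h(y)\big).$$

Put $\Delta=k(y)-k(z)=qk(y)$. Proposition 5.1 gives

$$1-\frac{Z(z)}{Z(y)}\le\frac1J\Big(y\Delta+\frac{\Delta^2}{h(y)}\Big).$$

We have $y\Delta=\int_y^zy\,h(x)\,dx$. Since $k(y)-k(x)\le h(y)(x-y)$, we also have

$$\frac{\Delta^2}{h(y)}=\frac2{h(y)}\int_y^z\big(k(y)-k(x)\big)h(x)\,dx\le2\int_y^z(x-y)h(x)\,dx .$$

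Therefore

$$1-\frac{Z(z)}{Z(y)}\le\frac2J\int_y^zx\,h(x)\,dx .$$

Because $\int_0^Txh(x)\,dx=J$, these relative losses add up to at most $2$. Each of them is at most $1/2$, and $1-t\ge4^{-t}$ on $[0,1/2]$. So the third group contributes at least $1/16$. ∎

It remains to account for the return of the stock. We compare it with an increase of the premium rate to

$$\tilde p=p+cT.$$

A tilde will mark the objects associated with $(\tilde p,\beta,F,c)$.

**Lemma 7.3.** *We have $\tilde p\tilde J\le4pJ$. Moreover,*

$$V_{r,\sigma}(x)\le2f(x\wedge T)+(x-T)^+\tag{7.1}$$

*holds with $f=\tilde V_\infty$. If $\sigma=0$, it also holds with $f=\tilde V_0(0)\tilde S$.*

*Proof.* Since $k'\le-c/p$, we have $pk(x)\ge c(T-x)$ for $x\le T$ and $pk(x)\le-c(x-T)$ for $x\ge T$. The first inequality gives $pJ\ge cT^2/2$. As $\tilde p\tilde k=pk+cT$, the second gives

$$\tilde p\tilde J\le pJ+cT^2+cT^2/2\le4pJ.$$

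Let $\varphi$ be the right-hand side of (7.1). By (2.2), the operator $pM$ does not depend on the premium rate. So both choices of $f$ satisfy $f'\ge1$ and $\tilde pf'\le pM(f)$. For $x<T$ it follows that

$$(p+rx)\varphi'(x)\le\tilde p\varphi'(x)\le pM(\varphi)(x).$$

Write $\varphi(x)=x+D(x)$. The function $D$ is nonnegative and nondecreasing, and $D(x)=2f(T)-T\ge T$ for $x\ge T$. For such $x$, (2.3) gives

$$pM(\varphi)(x)\ge p(1-k(x))+cD(x)\ge p+c(x-T)+cT\ge(p+rx)\varphi'(x).$$

Finally $\varphi'\ge1$, and $\varphi$ is concave if $f=\tilde V_\infty$. The result follows from Lemma 2.1. ∎

**Theorem 7.4.** *Fix $0\le r<c$.*

(a) *For all $p$, $\beta$, $F$, $\sigma\ge0$ and $x\ge0$,*

$$V_{r,\sigma}(x)\le2^9\,v^{-\theta/2}\,V_0(x).$$

*No such inequality holds with a smaller exponent, whatever the constant.*

(b) *For $0<\rho<1$, let $R(\rho)$ be the supremum of $V_{r,\sigma}(x)/V_0(x)$ over all $x\ge0$, all $\sigma\ge0$ and all $(p,\beta,F)$ with $\beta\mu/p=\rho$. Then*

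$$\tfrac12(1-\rho)^{-\theta}\le\Gamma(\rho)\le R(\rho)\le2^{10}(1-\rho)^{-\theta}.$$

*The same bounds hold if $F$ is restricted to bounded claims with a bounded density.*

(c) *For all $p$, $\beta$, $F$ and $x\ge0$, we have $V_{r,0}(x)\le32V_0(x)$.*

*Proof.* We begin with the upper bounds. By Lemma 7.3,

$$V_{r,\sigma}\le2\tilde V_\infty=2\tilde V_\infty(0)\,\tilde G .$$

Since $\tilde h\le h$, Proposition 3.1 gives $\tilde G'\le S'$. As $\tilde G$ is concave, (3.2) and Proposition 7.1 give

$$\tilde G(x)\le S(x\wedge b_0)+S'(b_0)(x-b_0)^+\le\frac{V_0(x)}{V_0(0)}\le\frac{V_0(x)}J .$$

By Proposition 7.2, Lemma 7.3 and $\tilde p\ge p$,

$$\tilde V_\infty(0)\le64\,(\tilde p\tilde J)^{1-\theta/2}\,\tilde p^{\,\theta-1}c^{-\theta/2}\le256\,(pJ)^{1-\theta/2}p^{\theta-1}c^{-\theta/2}=256\,Jv^{-\theta/2}.$$

This proves the inequality in (a). If $\rho<1$, then $k(x)\ge1-\rho-cx/p$, and so $v\ge(1-\rho)^2/2$. The upper bound in (b) follows.

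Let us prove the lower bound in (b). Take $(p,\beta,F)$ with $\beta\mu/p=\rho$ and claims bounded by $\ell$. Let $h$, $G$ and $Z$ be the objects of the corresponding *survival* problem. Multiply $p$ and $\beta$ by the same factor $n$, which does not change $\rho$. The kernel of the resulting dividend problem is $h+\varepsilon$, with $\varepsilon=c/(np)$. For this problem,

$$\frac{(1-\rho)^2}{2\varepsilon}\le J\le\ell+\frac{(1-\rho)^2}{2\varepsilon}.$$

So, as $n\to\infty$, we have $v=\varepsilon J\to(1-\rho)^2/2$, and Proposition 7.1 gives

$$\limsup\varepsilon V_0(0)\le(1-\rho)^2.$$

On the other hand, $V_\infty(0)\ge1/G_\varepsilon'(\eta/\varepsilon)$ for every $\eta>0$. Applying Lemma A.2 and letting $\eta\downarrow0$, we get

$$\liminf\varepsilon V_\infty(0)\ge\frac{1-\rho}{G(\infty)}=\frac{(1-\rho)^2}{Z(\infty)} .$$

For each $n$, Theorem 4.3 gives $V_{r,\sigma}(0)\to V_\infty(0)$ as $\sigma\to\infty$. Hence $R(\rho)\ge1/Z(\infty)$. By Theorem 6.1 and Proposition 4.5, we can make this arbitrarily close to $\Gamma(\rho)$ with bounded claims having a bounded density. This proves (b). In these examples $v\to(1-\rho)^2/2$, so letting $\rho\uparrow1$ shows that the exponent in (a) cannot be lowered.

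For (c), Proposition 7.1 and Lemma 7.3 give $\tilde V_0(0)\le2\tilde J\le8J$. Also $\tilde S\le S$ and $J\le2T/S(T)$. So (7.1) yields

$$V_{r,0}(x)\le32\,T\,\frac{S(x\wedge T)}{S(T)}+(x-T)^+ .$$

Without investment, the company can wait until its surplus is at least $T$ and then pay all of it. By (3.1), this gives $V_0(x)\ge T\,S(x\wedge T)/S(T)+(x-T)^+$. The result follows. ∎

## 8. Examples and final remarks

**Example 8.1.** Consider the survival problem with claims of size one, so that $h=\rho1_{[0,1)}$. On $[0,1)$ we have $u=\rho$ and $\omega(x)=\rho^2x$. For $x\ge1$ the function $M(G)(x)=\rho\int_{x-1}^xu$ is nonincreasing, and it starts at $\rho^2<\rho$. So the only gap is $(0,1)$, and

$$\delta_\infty(0)=\frac{1-\rho}{1-\rho^2/2}.$$

The company gambles whenever its surplus is positive but cannot cover one claim. Both inequalities of Proposition 5.1 are equalities.

One gap multiplies the survival probability by less than two, so a gain above $2^n$ requires more than $n$ gaps. For $\rho=0.99$, three widely separated claim sizes give a factor close to $3.01$, and by (6.1) no distribution gives more than $3.02$.

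**Example 8.2.** Take the data of Example 9.2 of Azcue and Muler (2010): claims uniform on $[0.7,1]$, $p=1.6$, $\beta=1$, $c=0.3$ and $r=0.2$. For $\sigma=1$ they find two bands, and a company with small surplus pays all of it. The value at zero is then $p/(c+\beta)\approx1.231$.

Here $h(0)=0.8125$. On the first gap $M(G)=h+h(0)(1-k)$, and this function returns to $h(0)$ at $z\approx0.979$. Then $M(G)$ decreases up to $x=1$, where it is approximately $0.771$, and it increases afterward. Thus

$$\mathcal R=\{0\}\cup[z,1],\qquad b=1,\qquad V_\infty(0)\approx1.297 .$$

By Theorem 4.3, for large $\sigma$ a company with no capital does strictly better by gambling its premiums than by paying them out.

We close with the limits of our results. Theorem 4.3 concerns values, and it does not assert that the exact optimal strategy for finite $\sigma$ has only one band. The exponent in Theorem 7.4 is sharp, but we have not optimized the constants. Finally, the lower bounds use $\sigma\to\infty$, and we have not determined the largest gain for a fixed positive value of $\sigma^2/c$.

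## Appendix: Technical lemmas

### Lemma for Proposition 5.1

**Lemma A.1.** *Let $h$ be a kernel, and let $0\le y<z$ with $k(z)>0$. Put $\lambda(x)=k(x)/k(y)$ and $q=1-\lambda(z)$. Then*

$$\int_y^z\big(h(x)-h(y)\lambda(x)\big)dx\le\frac{q^2}2k(y),$$

*and, for $0<t\le y$,*

$$\int_y^z\big(k(x-t)-k(y-t)\lambda(x)\big)dx\le\frac{q^2}2\,t\,k(y-t).$$

*Proof.* Since $h(y)\ge h(x)$, the first integrand is at most

$$h(x)(1-\lambda(x))=k(y)(1-\lambda(x))(1-\lambda)'(x).$$

The integral of this function is $k(y)q^2/2$.

For the second inequality, put $f(x)=k(x-t)/k(y-t)$ and $\varphi(x)=x+t(1-\lambda(x))$. The map $\varphi$ is an increasing bi-Lipschitz bijection from $[y,z]$ onto $[y,z+tq]$. Fix $x\in[y,z]$ and write $\lambda=\lambda(x)\in(0,1]$. Using the convexity of $k$ twice,

$$k(x-\lambda t)\le k(x)+\lambda\big(k(x-t)-k(x)\big)\le k(x)+\lambda\big(k(y-t)-k(y)\big)=\lambda k(y-t).$$

That is, $f(\varphi(x))\le\lambda(x)$. Since $\lambda\ge1-q$ on $[y,z]$, a change of variables gives

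$$\begin{aligned}\int_y^z\big(f-(1-q)\big)dx&\le\int_y^{z+tq}\big(f-(1-q)\big)^+dx\\&\le\int_y^z\big(\lambda-(1-q)\big)(1-t\lambda')\,dx\\&=\int_y^z\big(\lambda-(1-q)\big)dx+\frac{tq^2}2 .\end{aligned}$$

Hence $\int_y^z(f-\lambda)\,dx\le tq^2/2$. Multiplying by $k(y-t)$ gives the result. ∎

### Lemma for Theorems 6.1 and 7.4

**Lemma A.2.** *Let $h$ be a kernel that vanishes on $[\ell,\infty)$ for some $\ell>0$, and assume that $s=1-\int_0^\infty h>0$. Let $G$ and $G_\varepsilon$ correspond to $h$ and $h+\varepsilon$. For $0<\eta<s$,*

$$\limsup_{\varepsilon\downarrow0}G_\varepsilon(\eta/\varepsilon)\le\frac{sG(\infty)}{s-\eta},\qquad\limsup_{\varepsilon\downarrow0}\frac{G_\varepsilon'(\eta/\varepsilon)}{\varepsilon}\le\frac{G(\infty)}{s-\eta}.$$

*Proof.* Put $x_\varepsilon=\eta/\varepsilon$ and $A_\varepsilon=G_\varepsilon(x_\varepsilon)$. Since $G_\varepsilon'$ is nonincreasing, for $\ell\le x\le x_\varepsilon$ we have

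$$G_\varepsilon'(x)\le\int_0^\ell h(t)G_\varepsilon'(x-t)\,dt+\varepsilon G_\varepsilon(x)\le(1-s)G_\varepsilon'(x-\ell)+\varepsilon A_\varepsilon .$$

By iteration, with the convention $0^0=1$,

$$G_\varepsilon'(x)\le(h(0)+\varepsilon)(1-s)^{\lfloor x/\ell\rfloor}+\varepsilon A_\varepsilon/s,\qquad0\le x\le x_\varepsilon.\tag{A.1}$$

Fix $x_0>0$ and integrate (A.1) over $[x_0,x_\varepsilon]$. We obtain

$$\Big(1-\frac\eta s\Big)A_\varepsilon\le G_\varepsilon(x_0)+(h(0)+\varepsilon)\int_{x_0}^\infty(1-s)^{\lfloor x/\ell\rfloor}dx .$$

Let $\varepsilon\downarrow0$, using Proposition 3.1, and then let $x_0\to\infty$. This gives the first bound. The second follows from (A.1) at $x=x_\varepsilon$, where the first term is $o(\varepsilon)$. ∎
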